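# Stability Tests for Event-based State Estimation: A Sharp Cube-root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Trimpe's emulation-based estimator, agents on a common bus run copies of a linear observer. Stability without estimator resets is certified by a quadratic Lyapunov function common to all subsets of transmitting sensors. We determine how conservative this test can be. For a plant with $n$ states, the certified growth rate of the inter-agent error exceeds the true worst-case rate by a factor of at most $(1.783\,n)^{1/3}$. The general theory of switched systems gives $n^{1/2}$. When $n\ge4$ is a power of two, an explicit steady-state Kalman filter with vector-valued sensors attains a factor of at least $(n/2)^{1/3}$. If the Lyapunov matrix may depend on the last $M$ subsets, the worst-case factor is $n^{1/(2M+3)}$ up to absolute constants, compared with the general bound $n^{1/(2M+2)}$.

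## 1 Introduction

Event-based estimators save communication by letting each sensor predict what the other agents already know. This works only while the agents' estimates remain close to each other. Their differences obey a switched linear system whose mode is the set of sensors that transmit.

Trimpe [1] shows that his estimator stays within bounded distance of a centralized observer if these modes have a common quadratic Lyapunov function (Lemma 1 and Theorem 2 there). When this test fails, he restores the guarantee by periodic resets, at the cost of extra traffic. He notes that the test is conservative and attributes this to the trigger, which restricts the switching. Muehlebach and Trimpe [2] relax the test to two Lyapunov matrices and suggest one matrix per subset as a further step.

This article determines how much room there is for such improvements. Let $\rho$ be the joint spectral radius of the modes. Let $\rho_M$ be the best rate certified by a Lyapunov matrix that depends on the last $M$ subsets, so that the test of [1] reads $\rho_0<1$. The contributions are as follows.

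1. **Exact condition.** With positive thresholds, unrestricted noise and at least one agent without a sensor, reset-free emulation holds if and only if $\rho<1$ (Theorem 1). This elementary fact identifies $\rho$ as the benchmark for every test.
2. **Limit on improvement.** Every design satisfies $\rho\ge \rho_0/(K_G n)^{1/3}$, where $K_G<1.783$ is Grothendieck's constant (Theorem 2). More generally, $\rho\ge\rho_M/(K_Gn)^{1/(2M+3)}$ (Theorem 3).
3. **Matching examples.** All these exponents are attained by steady-state Kalman filters for stable plants, with sensors of dimension $n/2$ (Theorems 4 and 5). The worst-case ratio is thereby determined within a factor 2.8 for all $n$ and $M$ (Corollary 1).

### 1.1 Related work

For an arbitrary bounded set of $n\times n$ matrices, a common quadratic Lyapunov function approximates the joint spectral radius within $n^{1/2}$, and this order is sharp [3, 4]. Mode-dependent and path-dependent Lyapunov matrices were developed in [5, 6]. With memory $M$, the guarantee is $n^{1/(2M+2)}$ [7, 8]. Other guarantees depend on the number of modes, which here is exponential in the number of sensors, or use polynomials of higher degree [9, 10].

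The modes of [1] are subset sums, and so they form the vertices of a matrix cube. Ben-Tal and Nemirovski [11] exploit this structure to compare a tractable relaxation with the quadratic test. We compare the quadratic test with true stability. To our knowledge, no exponents below those of [3, 4, 7, 8] were known for general matrix cubes. Our bound is smaller than the general one as soon as $n>K_G^{2M+2}$, which for the test of [1] includes all $n\ge4$.

Extracting growth from a dual solution of a Lyapunov program is an idea of Legat, Parrilo and Jungers [10]. The use of norms on tuples of vectors and of Grothendieck's inequality to find Euclidean structure is classical in Banach space theory; see [12, 13]. Estimate (9) below is the standard bound on the 2-summing norm of an operator of rank at most $n$.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $|\cdot|_F$ for the Frobenius norm. A contraction is a matrix $W$ with $|W|\le1$. Standard basis vectors are $\mathbf e_j$, the pseudoinverse is $Z^\dagger$, and $\mathbb N_N=\{1,\dots,N\}$.

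## 2 Problem statement: conservatism of the stability test

### 2.1 Networked system and estimators

We use the model of [1]. The known control input cancels from all errors and is omitted. The plant and its $N$ sensors are

$$x(k)=Ax(k-1)+v(k-1),\qquad y_\ell(k)=C_\ell x(k)+w_\ell(k),\quad \ell\in\mathbb N_N,$$

where $x(k)\in\mathbb R^n$ and each $y_\ell(k)$ may be a vector. Let $C$ and $y$ stack the $C_\ell$ and $y_\ell$. The reference observer has gain $L=[L_1,\dots,L_N]$:

$$\hat x_c(k)=A\hat x_c(k-1)+L\big(y(k)-CA\hat x_c(k-1)\big).$$

Agents $1,\dots,N$ carry the sensors, and the remaining *estimator agents* only listen. Every agent $i$ computes

$$\hat x_i(k)=A\hat x_i(k-1)+\sum_{\ell\in J(k)}L_\ell\big(y_\ell(k)-C_\ell A\hat x_i(k-1)\big)+d_i(k).$$

Here $d_i$ models implementation errors, and the set of transmitting sensors is

$$J(k)=\{\ell:\ |y_\ell(k)-C_\ell A\hat x_\ell(k-1)|\ge\delta_\ell\}.$$

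**Assumption 1.** All thresholds $\delta_\ell$ are positive, there is at least one estimator agent, and no resets are used.

We call $(A,(C_\ell),(L_\ell))$ a *design*. It *emulates* the reference if every $e_i=\hat x_c-\hat x_i$ is bounded for all initial conditions, all sequences $v,w$, and all bounded $d_i$. This is the property guaranteed by [1, Theorem 2].

### 2.2 Stability tests

A *pattern* is a subset $J\subseteq\mathbb N_N$, and its *mode* is

$$\tilde A_J=\Big(I-\sum_{\ell\in J}L_\ell C_\ell\Big)A .$$

The inter-agent error $e_{ij}=\hat x_i-\hat x_j$ satisfies

$$e_{ij}(k)=\tilde A_{J(k)}e_{ij}(k-1)+d_i(k)-d_j(k). \tag{1}$$

The joint spectral radius of the modes is

$$\rho=\lim_{k\to\infty}\ \max_{J_1,\dots,J_k}|\tilde A_{J_k}\cdots\tilde A_{J_1}|^{1/k}.$$

For $r>\rho$, let $\|z\|$ be the supremum of $r^{-k}|\Phi z|$ over all $k\ge0$ and all products $\Phi$ of $k$ modes. This is a norm [14], and

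$$\|\tilde A_Jz\|\le r\|z\|\qquad\text{for all }J,\ z. \tag{2}$$

The *test with memory $M\ge0$* at rate $q>0$ asks for matrices $P_\sigma\succ0$, indexed by words $\sigma$ of $M$ patterns, such that

$$\tilde A_{J_M}^T P_{(J_1,\dots,J_M)}\tilde A_{J_M}\prec q^2P_{(J_0,\dots,J_{M-1})}\qquad\text{for all }J_0,\dots,J_M. \tag{3}$$

Let $\rho_M$ be the infimum of the feasible $q$. Chaining (3) gives $\rho\le\rho_M$, and (3) is feasible at $q=1$ exactly when $\rho_M<1$.

For $M=0$ there is a single matrix $P$, and (3) with $q=1$ is the test of [1]. The case $M=1$ is the extension suggested in [2].

### 2.3 Problem statement

**Problem 1.** Determine $\Gamma_M(n)$, the supremum of $\rho_M/\rho$ over all designs with $n$ states, any number of sensors, and $\rho>0$.

## 3 Exact condition for emulation

We first check that the ratio in Problem 1 accounts for all the conservatism of the test.

**Theorem 1.** *Under Assumption 1, a design emulates the reference if and only if $\rho<1$. If $\rho\ge1$, emulation fails with bounded $v,w$, identical initial estimates, and an arbitrarily small disturbance on one estimator agent.*

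*Proof.* Let $\rho<1$. By (1) and (2) with $r<1$, all $e_{ij}$ are bounded. As in [1],

$$e_i(k)=(I-LC)Ae_i(k-1)-d_i(k)+\sum_{\ell\notin J(k)}L_\ell\big(y_\ell(k)-C_\ell A\hat x_\ell(k-1)-C_\ell Ae_{i\ell}(k-1)\big).$$

The trigger bounds the innovations in the sum, so all inputs are bounded. Since $(I-LC)A$ is a mode, it is stable, and $e_i$ is bounded.

Let $\rho\ge1$. There are patterns $J_1,J_2,\dots$ such that $\Phi_k=\tilde A_{J_k}\cdots\tilde A_{J_1}$ has $|\Phi_k|\ge1$ for every $k$. Otherwise, König's lemma gives $k_0$ and $\theta<1$ such that every word of length $k_0$ has an initial segment whose product has norm at most $\theta$. Cutting long products into such segments would give $\rho<1$. Hence there is a vector $z$ for which $z(k)=\Phi_kz$ does not tend to zero.

Initialize all estimates at $x(0)$ and disturb only one estimator agent $i$. All sensor agents then hold the same estimate $\hat x_1$. Choose

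$$v(k-1)=-A\big(x(k-1)-\hat x_1(k-1)\big),$$

so that the innovation of sensor $\ell$ equals $w_\ell(k)$. Take $|w_\ell(k)|=\delta_\ell$ for $\ell\in J_k$, and $w_\ell(k)=0$ otherwise. Then $J(k)=J_k$ and $\hat x_c=\hat x_1$. Moreover, $v(k)=ALw(k)$ for $k\ge1$, so $v$ is bounded.

We now have $e_i(k)=\tilde A_{J_k}e_i(k-1)-d_i(k)$ and $e_i(0)=0$. Let $\eta>0$ be arbitrary. If $z(k)$ is unbounded, the single impulse $d_i(1)=-\eta z(1)$ gives $e_i(k)=\eta z(k)$. If $z(k)$ is bounded, $d_i(k)=-\eta z(k)$ gives $e_i(k)=k\eta z(k)$. In both cases $e_i$ is unbounded. ∎

Suppose $A$ is replaced by $\lambda A$ with $C$ and $L$ fixed. Emulation then holds exactly for $|\lambda|<1/\rho$, while the test accepts exactly $|\lambda|<1/\rho_M$. Thus $\rho_M/\rho$ is the factor by which the best possible test enlarges the accepted range.

## 4 Tests with a single Lyapunov matrix

We develop the argument for $M=0$. The two lemmas are stated in the generality needed in Section 5.

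### 4.1 Certificate of failure

For a word $\tau$ of $M+1$ patterns, let $\tau^-$ consist of its first $M$ letters and $\tau^+$ of its last $M$ letters. Write $\tilde A_\tau$ for the mode of its last letter.

**Lemma 1.** *Let $0<q<\rho_M$. There are a nonzero matrix $X$ with finitely many columns $\xi_j\in\mathbb R^n$, words $\tau_j$ of length $M+1$, and a square contraction $W$ such that*

$$qX=ZW,\qquad WE_\sigma^-=E_\sigma^+W\quad\text{for all }\sigma. \tag{4}$$

*Here $Z$ has columns $\zeta_j=\tilde A_{\tau_j}\xi_j$, and $E_\sigma^\pm$ is the diagonal projection onto the indices $j$ with $\tau_j^\pm=\sigma$.*

*Proof.* Consider the linear map on tuples of symmetric matrices

$$(P_\sigma)\mapsto\Big((P_\sigma)_\sigma,\ (q^2P_{\tau^-}-\tilde A_\tau^TP_{\tau^+}\tilde A_\tau)_\tau\Big).$$

Its range misses the open cone of positive definite tuples. By separation, some nonzero tuple $((R_\sigma),(S_\tau))$ of positive semidefinite matrices is orthogonal to the range. Collecting the coefficient of $P_\sigma$ gives

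$$R_\sigma+q^2\sum_{\tau^-=\sigma}S_\tau=\sum_{\tau^+=\sigma}\tilde A_\tau S_\tau\tilde A_\tau^T .$$

In particular, some $S_\tau$ is nonzero. Write each $S_\tau$ as a sum of matrices $\xi_j\xi_j^T$, and give these columns the label $\tau_j=\tau$.

With $X_\sigma=XE_\sigma^-$ and $Z_\sigma=ZE_\sigma^+$, we obtain $q^2X_\sigma X_\sigma^T\preceq Z_\sigma Z_\sigma^T$. The range of $X_\sigma$ therefore lies in that of $Z_\sigma$, and $W_\sigma=qZ_\sigma^\dagger X_\sigma$ satisfies

$$Z_\sigma W_\sigma=qX_\sigma,\qquad W_\sigma W_\sigma^T\preceq Z_\sigma^\dagger Z_\sigma\preceq I,\qquad W_\sigma=E_\sigma^+W_\sigma E_\sigma^- .$$

The $W_\sigma$ occupy disjoint rows and disjoint columns. Hence $W=\sum_\sigma W_\sigma$ is a contraction and satisfies (4). ∎

### 4.2 Subset structure

Define $G_\ell=\frac12L_\ell C_\ell A$ for $\ell\in\mathbb N_N$, and $G_0=A-\sum_{\ell\ge1}G_\ell$. Let $s_\ell(J)=-1$ if $\ell\in J$ and $s_\ell(J)=1$ otherwise, so that $s_0(J)=1$. Then

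$$\tilde A_J=\sum_{\ell=0}^Ns_\ell(J)G_\ell. \tag{5}$$

Conversely, *every* signed sum of $G_0,\dots,G_N$ is a mode or the negative of one. This is the only property of the estimator used in Theorems 2 and 3.

Grothendieck's inequality [13] states the following. For every real matrix $(t_{\ell\ell'})$ and all Euclidean vectors with $|a_\ell|\le\alpha$ and $|b_{\ell'}|\le\beta$,

$$\Big|\sum_{\ell,\ell'}t_{\ell\ell'}\langle a_\ell,b_{\ell'}\rangle\Big|\le K_G\,\alpha\beta\max_{s_\ell,\,s'_{\ell'}\in\{\pm1\}}\Big|\sum_{\ell,\ell'}t_{\ell\ell'}s_\ell s'_{\ell'}\Big|. \tag{6}$$

Krivine [15] proved $K_G\le\pi/(2\ln(1+\sqrt2))<1.783$.

**Lemma 2.** *Let $\|\cdot\|$ satisfy (2), and let $\Psi$ be a product of $M$ modes, with $\Psi=I$ if $M=0$. If $|a_\ell|\le\alpha$ and $|b_\ell|\le\beta$ for $0\le\ell\le N$, then for every $z$,*

$$\Big\|\sum_{\ell,\ell'}\langle a_\ell,b_{\ell'}\rangle\,G_\ell\Psi G_{\ell'}z\Big\|\le K_G\,\alpha\beta\,r^{M+2}\|z\|.$$

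*Proof.* Let $f$ be a linear functional of dual norm one, and put $t_{\ell\ell'}=f(G_\ell\Psi G_{\ell'}z)$. By (5), each signed sum on the right of (6) equals $\pm f(\Phi z)$ for a product $\Phi$ of $M+2$ modes. Its modulus is at most $r^{M+2}\|z\|$. Apply (6) and maximize over $f$. ∎

### 4.3 The cube-root bound

Fix $r>\rho$, a norm satisfying (2), and $0<q<\rho_M$. Take $X,Z,W$ from Lemma 1. Let $D_\ell$ be the diagonal matrix whose $j$th entry is $s_\ell$ of the last letter of $\tau_j$. By (5), $Z=\sum_\ell G_\ell XD_\ell$, and so

$$qX=\sum_{\ell=0}^NG_\ell XD_\ell W. \tag{7}$$

Let $\Pi$ be the orthogonal projection onto the row space of $X$. Then $X\Pi=X$ and $|\Pi|_F^2\le n$. Denote the rows of $W\Pi$ by $\omega_j^T$. From $qX=ZW\Pi$ we get

$$qX=\sum_j\zeta_j\omega_j^T,\qquad\sum_j|\omega_j|^2\le n. \tag{8}$$

Finally, let $\mu=\max_{|h|\le1}\|Xh\|>0$. Since $\|Xh\|\le\mu|\Pi h|$ for all $h$, every square contraction $V$ satisfies

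$$\sum_j\|XV\mathbf e_j\|^2\le\mu^2|\Pi V|_F^2\le n\mu^2. \tag{9}$$

**Theorem 2.** *Every design satisfies $\rho_0\le(K_Gn)^{1/3}\rho$.*

*Proof.* Assume $\rho_0>0$, and use the preceding objects with $M=0$. Substitute (7) into itself, and then substitute (8) for the remaining $X$. For $|h|\le1$, this gives

$$q^3Xh=\sum_j\sum_{\ell,\ell'}\big\langle D_\ell Wh,\ W^TD_{\ell'}\omega_j\big\rangle\,G_\ell G_{\ell'}\zeta_j .$$

For each $j$, Lemma 2 applies with $\alpha=1$ and $\beta=|\omega_j|$. Also, $\|\zeta_j\|\le r\|\xi_j\|$. By Cauchy–Schwarz, (8), and (9) with $V=I$,

$$q^3\|Xh\|\le K_Gr^3\sum_j|\omega_j|\,\|\xi_j\|\le K_Gr^3n\mu .$$

Maximizing over $h$ yields $q^3\le K_Gnr^3$. Let $q\uparrow\rho_0$ and $r\downarrow\rho$. ∎

## 5 Tests with multiple Lyapunov matrices

With memory $M$, the label of a column records the preceding $M$ patterns. This lets us insert $M$ further steps at two places in the previous proof without additional loss.

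**Theorem 3.** *For every design and every $M\ge0$,*

$$\rho_M\le(K_Gn)^{1/(2M+3)}\rho .$$

*Proof.* Assume $M\ge1$ and $\rho_M>0$, and use the objects of Section 4.3.

*Step 1: consequences of the labels.* For $\sigma=(J_0,\dots,J_{M-1})$, put $\Psi_\sigma=\tilde A_{J_{M-1}}\cdots\tilde A_{J_0}$. Iterating $q\xi_j=\sum_iW_{ij}\tilde A_{\tau_i}\xi_i$ gives

$$q^M\xi_j=\sum_{i_0,\dots,i_{M-1}}W_{i_0i_1}\cdots W_{i_{M-1}j}\ \tilde A_{\tau_{i_{M-1}}}\cdots\tilde A_{\tau_{i_0}}\xi_{i_0}.$$

By (4), $W_{ij}\ne0$ implies $\tau_i^+=\tau_j^-$. So whenever the scalar coefficient is nonzero, the last letters of $\tau_{i_0},\dots,\tau_{i_{M-1}}$ spell $\tau_j^-$. Consequently,

$$q^MX=\sum_\sigma\Psi_\sigma XW^ME_\sigma^- . \tag{10}$$

For the same reason, $(W^M)_{ij}\neq0$ implies that the last letter of $\tau_i$ is the first letter of $\tau_j$. Let $D'_\ell$ be the diagonal matrix whose $j$th entry is $s_\ell$ of the first letter of $\tau_j$. Then

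$$D_\ell W^M=W^MD'_\ell . \tag{11}$$

*Step 2: size of the columns.* By (10) and (2), $\|\zeta_j\|\le r(r/q)^M\|XW^M\mathbf e_j\|$. Cauchy–Schwarz, (8), and (9) with $V=W^M$ give

$$\sum_j|\omega_j|\,\|\zeta_j\|\le r\,(r/q)^M\,n\mu . \tag{12}$$

*Step 3: expansion.* Start from (7). For the $X$ on the right, substitute first (10), then (7), and then (8). For $|h|\le1$, we obtain

$$q^{M+3}Xh=\sum_{j,\sigma}\sum_{\ell,\ell'}\big(\omega_j^TD_{\ell'}W^{M+1}E_\sigma^-D_\ell Wh\big)\,G_\ell\Psi_\sigma G_{\ell'}\zeta_j .$$

By (11) and (4), $D_{\ell'}W^{M+1}E_\sigma^-=W^MD'_{\ell'}E_\sigma^+WE_\sigma^-$. Diagonal matrices commute, so for fixed $j$ and $\sigma$ the coefficient in parentheses equals $\langle a_\ell,b_{\ell'}\rangle$, where

$$a_\ell=D_\ell E_\sigma^-Wh,\qquad b_{\ell'}=W^TD'_{\ell'}E_\sigma^+(W^T)^M\omega_j .$$

These vectors have lengths at most $\alpha_\sigma=|E_\sigma^-Wh|$ and $\beta_{j\sigma}=|E_\sigma^+(W^T)^M\omega_j|$, respectively. Each of the families $(E_\sigma^-)$ and $(E_\sigma^+)$ partitions the coordinates. Hence $\sum_\sigma\alpha_\sigma\beta_{j\sigma}\le|\omega_j|$ by Cauchy–Schwarz.

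Apply Lemma 2 for each pair $(j,\sigma)$, and then use (12):

$$q^{M+3}\|Xh\|\le K_Gr^{M+2}\sum_j|\omega_j|\,\|\zeta_j\|\le K_G\,r^{2M+3}q^{-M}n\mu .$$

Maximizing over $h$ gives $q^{2M+3}\le K_Gn\,r^{2M+3}$. Let $q\uparrow\rho_M$ and $r\downarrow\rho$. ∎

**Remark 1.** The proofs apply to every family $\{G_0+\sum_{\ell\ge1}s_\ell G_\ell:s_\ell=\pm1\}$. They therefore cover the vertex tests for any discrete-time system that is affine in box-bounded, arbitrarily time-varying parameters. This includes the closed-loop modes of [2].

## 6 Examples

We now show that the exponents are sharp, even when the reference observer is a Kalman filter and $A^2=0$.

### 6.1 System description and reference design

Let $O_j\in\mathbb R^{\nu\times\nu}$ be $m$ orthogonal matrices, and put

$$F(s)=\frac1m\sum_js_jO_j,\qquad s\in[-1,1]^m .$$

The plant is a two-stage delay line with $n=2\nu$ states. It has $N=2m$ sensors of dimension $\nu$, indexed by $(j,+)$ and $(j,-)$:

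$$A=\frac94\begin{bmatrix}0&0\\ I&0\end{bmatrix},\qquad C_{(j,\pm)}=\frac1{\sqrt{2m}}\begin{bmatrix}I&\mp O_j\end{bmatrix},\qquad L_{(j,\pm)}=\frac89\,C_{(j,\pm)}^T . \tag{13}$$

**Lemma 3.** *The design (13) has the following properties.*

*(i) $L$ is the steady-state Kalman gain for process noise covariance $Q=\operatorname{diag}(8I,\frac72I)$ and unit measurement noise covariance.*

*(ii) The upper left block of each mode is some $F(s)$, and every $s\in\{\pm1\}^m$ arises from a nonempty pattern. The rate $\rho$ is at most the joint spectral radius of $\{F(s):s\in[-1,1]^m\}$.*

*(iii) For $P\succ0$, define $\bar P\succ0$ by $z^T\bar Pz=\min_{z'}(z,z')^TP(z,z')$. Let $\Phi$ be a product of modes and $\bar\Phi$ the product of their upper left blocks. If $\Phi^TP\Phi\prec P$, then $\bar\Phi^T\bar P\bar\Phi\prec\bar P$.*

*Proof.* (i) We have $C^TC=I$. With $\Sigma=8I$, it follows that

$$\Sigma C^T(C\Sigma C^T+I)^{-1}=\tfrac89C^T=L,\qquad A(I-LC)\Sigma A^T+Q=\Sigma .$$

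The matrix $(I-LC)A=A/9$ is nilpotent, so $\Sigma$ is the stabilizing solution of the Riccati equation.

(ii) Direct multiplication gives

$$\tilde A_J=\begin{bmatrix}F(s)&0\\ \big(\frac94-\frac{\#J}{m}\big)I&0\end{bmatrix},\qquad s_j=\mathbf 1_{(j,+)\in J}-\mathbf 1_{(j,-)\in J}.$$

Choosing one sensor from each pair produces any sign vector. The two left blocks of a product of $k$ modes are a product of $k$ matrices $F(s)$ and a bounded multiple of a product of $k-1$ of them. The two right blocks vanish. This gives the bound on $\rho$.

(iii) For $z\ne0$, evaluate the hypothesis at the minimizing vector $(z,z')$. The first component of $\Phi(z,z')$ is $\bar\Phi z$, and the claim follows from the definition of $\bar P$. ∎

### 6.2 Hadamard estimates

Let $m=2^b$ with $b\ge1$, and index both the coordinates of $\mathbb R^m$ and the sensor pairs by $\mathbb F_2^b$. Let $\chi_j\in\mathbb R^m$ have entries $\chi_j(t)=(-1)^{j\cdot t}$. The matrix $H$ with columns $\chi_j/\sqrt m$ is symmetric and orthogonal. Define

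$$\Lambda(s)=\frac1m\sum_js_j\operatorname{diag}(\chi_j).$$

**Lemma 4.** *We have $\Lambda(\chi_t)=\mathbf e_t\mathbf e_t^T$. For all $s\in[-1,1]^m$ and all $z$,*

$$|\Lambda(s)z|\le|z|_\infty,\qquad|\Lambda(s)z|_1\le|z|,\qquad|H\Lambda(s)Hz|_\infty\le\frac{|z|_1}m . \tag{14}$$

*Proof.* The diagonal of $\Lambda(s)$ is $Hs/\sqrt m$. It equals $\mathbf e_t$ for $s=\chi_t$, and it always has Euclidean length at most one. This gives the first inequality and, by Cauchy–Schwarz, the second. By orthogonality of the $\chi_j$, the $(t,t')$ entry of $H\Lambda(s)H$ is $s_{t+t'}/m$. This gives the third. ∎

Below, $J^t$ denotes the pattern with $s=\chi_t$.

### 6.3 A single Lyapunov matrix

**Theorem 4.** *Let $n=2m\ge4$ be a power of two. The design (13) with $O_j=H\operatorname{diag}(\chi_j)$ satisfies*

$$\rho\le(2/n)^{1/3},\qquad\rho_0\ge1 .$$

*In fact, no $P\succ0$ satisfies $\tilde A_J^TP\tilde A_J\prec P$ for all nonempty $J$.*

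*Proof.* Here $F(s)=H\Lambda(s)$. A product of three such matrices has the form $H\Lambda_3(H\Lambda_2H)\Lambda_1$. By (14),

$$|H\Lambda_3(H\Lambda_2H)\Lambda_1z|\le|(H\Lambda_2H)\Lambda_1z|_\infty\le\frac{|\Lambda_1z|_1}m\le\frac{|z|}m .$$

Lemma 3(ii) gives $\rho\le m^{-1/3}$.

Suppose that $P$ exists. Since $F(\chi_t)\mathbf e_t=H\mathbf e_t$, Lemma 3(iii) applied to $J^t$ gives $(H\bar PH)_{tt}<\bar P_{tt}$. Summing over $t$ gives $\operatorname{tr}\bar P<\operatorname{tr}\bar P$, a contradiction. ∎

For $n=1024$, the test rejects a filter whose unforced inter-agent error decays at an asymptotic rate of at most $1/8$ per step. By Theorem 2, it accepts every design of this dimension with $\rho\le1/13$.

**Remark 2.** The two-matrix test of [2, Theorem V.1] requires a common matrix for all nonempty patterns. With zero feedback gain, it therefore rejects this example too, and its worst-case order is also $n^{1/3}$.

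### 6.4 Multiple Lyapunov matrices

Let $T=2M+3$, and split $\mathbb R^\nu$, with $\nu=Tm$, into $T$ layers of dimension $m$. Let $O_j$ map layer $i$ to layer $i+1$ modulo $T$ by the $i$th matrix of the list

$$\operatorname{diag}(\chi_j),\quad \operatorname{diag}(\chi_j),\quad \underbrace{I,\dots,I}_{M},\quad H\operatorname{diag}(\chi_j)H,\quad \underbrace{I,\dots,I}_{M}. \tag{15}$$

Each $O_j$ is orthogonal. The identity steps serve to erase the memory of the test.

**Theorem 5.** *Let $M\ge0$, and let $m\ge2$ be a power of two. The design (13), (15) has $n=2Tm$ states and satisfies*

$$\rho\le m^{-1/T},\qquad\rho_M\ge1 .$$

*Proof.* With $\bar s=\frac1m\sum_js_j\in[-1,1]$, the matrix $F(s)$ acts on the successive layers by

$$\Lambda(s),\quad \Lambda(s),\quad \bar sI,\dots,\bar sI,\quad H\Lambda(s)H,\quad \bar sI,\dots,\bar sI .$$

Apply the three inequalities (14) in order. They show that any product of $T$ matrices $F(s)$ maps layer 1 to itself with induced $\infty$-norm at most $1/m$. On any starting layer, a long product consists of such rounds and fewer than $2T$ further factors, each of Euclidean norm at most one. Hence $\rho\le m^{-1/T}$.

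Suppose that (3) is feasible at $q=1$. Let $o$ be the word of $M$ copies of $J^0$, a pattern with $\bar s=1$. Chain (3), starting from the memory state $o$. This gives $\Phi^TP_o\Phi\prec P_o$ for the product $\Phi$ along any nonempty sequence of patterns that ends in $o$.

Let $p_i$ be the trace of the diagonal block of $\bar P_o$ on layer $i$. We apply Lemma 3(iii) to two families of sequences.

- The sequence $J^t,J^t,o$ maps $\mathbf e_t$ in layer 1 to $\mathbf e_t$ in layer $M+3$. Summing over $t$ gives $p_{M+3}<p_1$.
- The sequence $J^t,o$ maps $H\mathbf e_t$ in layer $M+3$ to $H\mathbf e_t$ in layer 1. Summing over $t$ gives $p_1<p_{M+3}$.

This contradiction shows $\rho_M\ge1$. ∎

**Corollary 1.** *For all $n\ge1$ and $M\ge0$,*

$$\Big(\frac n{8M+12}\Big)^{1/(2M+3)}\le\Gamma_M(n)\le(K_Gn)^{1/(2M+3)} .$$

*The two bounds differ by a factor of less than 2.8.*

*Proof.* The upper bound is Theorem 3. The lower bound is trivial for $n<4T$. Otherwise, take the largest power of two $m$ with $2Tm\le n$, so that $m>n/(4T)$. Pad the design of Theorem 5 with unmeasured states that have zero dynamics and zero gain. This preserves $\rho$, and a solution of (3) for the padded design restricts to one for the original. Finally, the ratio of the bounds is $(4K_GT)^{1/T}\le(12K_G)^{1/3}<2.8$. ∎

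## 7 Concluding remarks

In the setting of [1, Theorem 2], the noise can produce every switching sequence, so the conservatism of the stability test comes from the quadratic Lyapunov function alone. Its worst-case order is $n^{1/3}$. Two Lyapunov matrices, used as in [2], leave this order unchanged, and one matrix per pattern lowers it to $n^{1/5}$.

These are worst-case statements about ratios of rates, and they say little about fast-sampled designs whose rates are all close to one. The examples use sensors of dimension $n/2$, and we do not claim sharpness for scalar sensors. The necessity part of Theorem 1 uses measurement noise as large as the thresholds. If the noise is known to be much smaller, the trigger may exclude switching sequences, and the present analysis does not quantify that effect.

## References

[1] S. Trimpe, "Event-based state estimation: an emulation-based approach," *IET Control Theory Appl.* 11, 2017. arXiv:1703.08342.

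[2] M. Muehlebach and S. Trimpe, "Distributed event-based state estimation for networked systems: an LMI approach," *IEEE Trans. Autom. Control* 63, 2018. arXiv:1707.01659.

[3] T. Ando and M.-H. Shih, "Simultaneous contractibility," *SIAM J. Matrix Anal. Appl.* 19, 1998.

[4] V. D. Blondel, Yu. Nesterov and J. Theys, "On the accuracy of the ellipsoid norm approximation of the joint spectral radius," *Linear Algebra Appl.* 394, 2005.

[5] J. Daafouz, P. Riedinger and C. Iung, "Stability analysis and control synthesis for switched systems: a switched Lyapunov function approach," *IEEE Trans. Autom. Control* 47, 2002.

[6] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica* 42, 2006.

[7] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo and M. Roozbehani, "Joint spectral radius and path-complete graph Lyapunov functions," *SIAM J. Control Optim.* 52, 2014. arXiv:1111.3427.

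[8] M. Philippe, R. Essick, G. E. Dullerud and R. M. Jungers, "Stability of discrete-time switching systems with constrained switching sequences," *Automatica* 72, 2016.

[9] P. A. Parrilo and A. Jadbabaie, "Approximation of the joint spectral radius using sum of squares," *Linear Algebra Appl.* 428, 2008. arXiv:0712.2887.

[10] B. Legat, P. A. Parrilo and R. M. Jungers, "Certifying unstability of switched systems using sum of squares programming," *SIAM J. Control Optim.* 58, 2020. arXiv:1710.01814.

[11] A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM J. Optim.* 12, 2002.

[12] N. J. Kalton, E. Lorist and L. Weis, *Euclidean Structures and Operator Theory in Banach Spaces*, Mem. Amer. Math. Soc., 2023. arXiv:1912.09347.

[13] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.* 49, 2012.

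[14] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indag. Math.* 22, 1960.

[15] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. Math.* 31, 1979.
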